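# Repeated SVD Finds Noisy Nearest Neighbors Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ points and a query lie in an unknown $k$-dimensional subspace of $\mathbb R^d$, and each is observed with Gaussian noise of variance $\sigma^2$ per coordinate. Kannan, Shin and Woodruff showed that the SVD finds nearest neighbors up to $\sigma\approx k^{-1/4}$, provided the $k$-th singular value of the data is large. We ask whether requesting more neighbors can replace this assumption. The task is to return $K$ points whose mean squared distance to the query is nearly minimal, for arbitrary data. We prove three results.

1. We determine the minimax error in all parameters, up to absolute constants. Ignoring logarithms, the tolerable noise is $d^{-1/4}$ for $K\le k^2$. It then grows as $(K/(dk^2))^{1/4}$, and reaches $k^{-1/4}$ at $K=kd$.
2. For $K\ge kd$, not knowing the subspace costs only a constant factor, however large $n$ is and however badly conditioned the data are.
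3. We also determine the minimax error for a noiseless query, and attain it with $O(\log\log n)$ SVDs. For a single neighbor, low rank then improves the effective dimension from $d\log n$ to $k\log n+d\log k$. With a noisy query it gives no improvement.

## 1 Introduction

Spectral dimension reduction is a common first step in nearest neighbor search. Abdullah, Andoni, Kannan and Krauthgamer [1] proposed a model in which to study it. Arbitrary points $p_1,\dots,p_n$ and a query $q$ lie in a hidden $k$-dimensional subspace $V\subseteq\mathbb R^d$, and each is observed with independent $N(0,\sigma^2I_d)$ noise. Suppose the nearest neighbor is at distance $1$ and the other points are at distance at least $1+\varepsilon$. They showed that the nearest neighbor survives the noise when $\sigma\lesssim\varepsilon/(d\log n)^{1/4}$.

Kannan, Shin and Woodruff [2] showed that the SVD tolerates noise of order $(k\log n)^{-1/4}$ for fixed $\varepsilon$, and that the exponent of $k$ is optimal. Their theorem also requires $\sigma\lesssim\varepsilon s_k/\sqrt n$, where $s_k$ is the $k$-th singular value of the latent data. Every direction of $V$ must therefore be well represented in the database as a whole. Under the same condition they extend the result to $K$ neighbors.

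This condition can fail for a simple reason: the directions that separate the neighbors from their competitors may be used by few points. However, an algorithm that returns $K$ points is harmed only by a direction that causes many mistakes, and such a direction might be learnable. This suggests our question: *how many neighbors must one request before the spectral assumption becomes unnecessary?*

We answer it by finding the minimax error for every $K$. For fixed $\varepsilon$ and neighbors at unit distance, the regimes are as follows.

- For $K=1$, comparing raw noisy distances is optimal. This ceases to be true if the query is noiseless.
- For $K\le k^2$, the tolerable noise is $d^{-1/4}$ up to logarithms.
- For $k^2\le K\le kd$, it is $(K/(dk^2))^{1/4}$ up to logarithms.
- For $K\ge kd$, it is within a constant factor of what is possible when $V$ is known.

The transition points do not depend on $n$. The neighbors may be far too few to affect the SVD of the whole database.

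### 1.1 High-level Overview

Throughout, $2\le k\le d$, $1\le K\le n/2$ and $0<\varepsilon\le1$. Let $a_j=\|p_j-q\|^2$. For a set $S$ of at least $K$ indices, let $\operatorname{opt}(S)$ be the mean of the $K$ smallest $a_j$ with $j\in S$. An algorithm has *error* $\Delta$ if, on every instance, with probability at least $9/10$ it returns a $K$-set $\hat S$ satisfying
$$\operatorname{opt}(\hat S)\le(1+\varepsilon)\operatorname{opt}([n])+\Delta .$$
Let $\Delta^*$ be the infimum of the achievable errors, and put
$$L=\ln\frac nK,\qquad \Lambda=\min\Big\{L,\ \ln\Big(1+\frac{k^2}{K}\Big)\Big\}.$$
We write $\asymp$ for equality up to absolute constant factors.

**Theorem 1.1.** *If the data and the query are both noisy, then*
$$\Delta^*\asymp\sigma^2\Big(\frac L\varepsilon+\sqrt{d_{\rm eff}}\Big),\qquad d_{\rm eff}=kL+d\Lambda+\frac{dL}{1+\varepsilon^2K}.$$

**Theorem 1.2.** *If the query is noiseless, the same holds with $d_{\rm eff}=kL+d\Lambda$, and the bound is attained in polynomial time.*

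**Remark 1.3 (The three terms).** When $\operatorname{opt}([n])=1$, the error is $O(\varepsilon)$ exactly when
$$\sigma\lesssim\min\{\varepsilon/\sqrt L,\ \sqrt\varepsilon\,d_{\rm eff}^{-1/4}\}.$$
The term $kL$ is present even if $V$ is known. The term $d\Lambda$ is the price of not knowing $V$. The last term is the additional price of noise in the query.

The algorithm keeps a shortlist and recomputes the SVD on it. Each SVD gives a quadratic form $Q$ that never overestimates a latent distance. It may underestimate distances badly, but on a list of $m$ points the total deficit grows only like $k\sqrt{md}$. So we can shrink the list by a polynomial factor and repeat. A direction that was too rare to see in one round either becomes visible later or affects few of the survivors.

Let $A$ be a $d\times N$ matrix with unit noise, singular values $s_i$ and left singular vectors $u_i$. Given a level $\ell\ge1$, put $\lambda=C_0\ell\sqrt{Nd}$ for a large absolute constant $C_0$, and $\mu_i=s_i^2-(d-k)$. Define
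$$Q=\sum_{i\le k}u_iu_i^T\quad\text{if }N\ge d,\qquad\quad Q=\sum_{i:\,\mu_i>\lambda}\frac{s_i^2}{\mu_i+2\lambda}\,u_iu_i^T\quad\text{if }N<d. \tag{1}$$
In the second case the $u_i$ may be mostly noise, and the coefficients compensate for this.

The levels are $\ell_0=\lceil\log_2(n/K)\rceil$ and $\ell_{t+1}=\lceil3\ell_t/4\rceil$. Let $\tau$ be the first index with
$$\ell_\tau\le\ell_*:=8+16\log_2\max\{1,k^2/K\}.$$
Take weights $\omega_0,\dots,\omega_\tau$ with sum $1$, proportional to $(\ell_t/\ell_0)^{1/8}+1/\ell_t$ for $t<\tau$ and to $1$ for $t=\tau$.

> **Algorithm 1: $K$ neighbors by repeated SVD**
>
> Split the input into independent noisy copies (Section 2.1). Round $t$ receives four copies of variance $4\sigma^2/\omega_t$ and rescales them to unit noise. Set $S_0=[n]$. For $t=0,\dots,\tau$:
>
> 1. Set $r=K2^{\ell_{t+1}-1}$ if $t<\tau$, and $r=K$ if $t=\tau$.
> 2. From copy 1, form the centered matrix $A$ of the points in $S_t$ (Section 2.2), and compute $Q$ by (1) at level $\ell_t$. If $t=\tau$ and $K\le k^2$, use $Q=I$ instead.
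> 3. Using copy 2, let $R$ consist of the $r$ indices $j\in S_t$ with the smallest scores $(\tilde p_j-\tilde q)^TQ(\tilde p_j-\tilde q)$.
> 4. If the query is noisy and $t<\tau$, use copies 3 and 4 to choose at most $r$ indices $F\subseteq S_t$ by screening (Section 2.2). Otherwise set $F=\emptyset$.
> 5. Set $S_{t+1}=R\cup F$.
>
> Return $S_{\tau+1}$.

If the query is noisy and $\varepsilon^2K\le1$, we skip Algorithm 1 and return the $K$ points with the smallest raw noisy distances.

**Organization:** Section 2 proves the upper bounds and discusses related work. Section 3 proves the lower bounds. The proofs of the auxiliary lemmas are in Appendix A.

## 2 Algorithmic Results

### 2.1 The Model and Problem

We observe $\tilde p_j=p_j+\sigma z_j$, and either $\tilde q=q+\sigma z_0$ or $\tilde q=q$. The $z_j$ are independent standard Gaussian vectors. Set $\chi=1$ for a noisy query and $\chi=0$ for a noiseless one. The algorithm knows $k$ and $\sigma$. The only assumption on the latent points and query is that they lie in a common $k$-dimensional subspace $V$. The letters $c,C$ denote positive absolute constants.

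Independent copies come from a standard device (see [3]). Given $y\sim N(p,\sigma^2I)$ and weights $\pi_i>0$ with sum $1$, draw independent $\xi_i\sim N(0,\sigma^2I/\pi_i)$. The vectors $y+\xi_i-\sum_l\pi_l\xi_l$ are jointly Gaussian and uncorrelated. They are therefore independent, with laws $N(p,\sigma^2I/\pi_i)$. In particular, the shortlist entering a round is independent of that round's noise.

In a round at level $\ell$, call an event *typical* if it fails with probability at most $2^{-\ell}/200$, given the copies used earlier. Each round uses fewer than twenty typical events, and "typically" means on their intersection. We need three standard facts.

**(G1)** If $Z$ is a standard Gaussian $a\times b$ matrix, then typically $\|Z^TZ-aI\|\le C\ell(\sqrt{ab}+b)$, and hence $\|Z\|^2\le C\ell(a+b)$ [4, (2.3)].

**(G2)** Let $z$ be a standard Gaussian vector, $v$ a fixed vector and $H$ a fixed symmetric matrix. Each of the bounds
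$$|\langle v,z\rangle|\le\|v\|\sqrt{2x},\qquad |z^THz-\operatorname{tr}H|\le2\|H\|_F\sqrt x+2\|H\|x$$
fails with probability at most $2e^{-x}$ [5, Chapter 2].

**(G3)** Let $\nu_1,\dots,\nu_m\ge0$ be possibly dependent, with $m\le K2^\ell$ and $\Pr[\nu_j>\alpha\sqrt x+\beta x]\le4e^{-x}$ for all $x>0$. Then the mean $\nu^*$ of the $K$ largest is typically at most $C(\alpha\sqrt\ell+\beta\ell)$.

For (G3), take $x=C\ell$ and $h=\alpha\sqrt x+\beta x$. Then $\mathbb E(\nu_j-h)_+\le4he^{-x}$ and $\nu^*\le h+K^{-1}\sum_j(\nu_j-h)_+$. Markov's inequality gives $\nu^*\le2h$ typically.

### 2.2 Analysis

Fix a round with unit noise, level $\ell$, input $S$ of size $m$, and output $S'=R\cup F$. By induction, $K2^{\ell-1}\le m\le K2^\ell$. Call the round *spectral* if it uses (1). In a spectral round, $m>k$ and $r\ge K2^{3\ell/4}/64$. Write $\varphi=\sqrt{d/K}$.

**Lemma 2.1.** *Let $0<\delta\le1/6$. With probability at least $1-2^{-\ell}/10$,*
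$$\operatorname{opt}(S')\le(1+12\delta)\operatorname{opt}(S)+C\mathcal E .$$
*Here $\mathcal E=\ell/\delta+\sqrt{d\ell}$ for a round that uses raw distances, and for a spectral round*
$$\mathcal E=\frac{\ell+\chi\varphi\sqrt\ell}{\delta}+\sqrt{k\ell}+k\varphi\,\ell\,2^{-\ell/16}.$$

The proof uses three lemmas. The first describes what $Q$ misses. Put
$$\langle u,v\rangle_e=u^T(I-Q)v,\qquad e(v)=\langle v,v\rangle_e,\qquad \eta=1+\sqrt{d/N}.$$

**Lemma 2.2.** *Let $A=B+Z$ be $d\times N$, where $N\ge k$, the columns of $B$ lie in $V$, and $Z$ is standard Gaussian. Typically:*

*(a) $Q$ is positive semidefinite, has rank at most $k$, and $\|Q\|\le\eta$;*

*(b) $\|(I-Q)v\|^2\le\eta\,e(v)$ for all $v\in V$;*

*(c) $e(Bw)\le5\lambda\|w\|^2$ for all $w\in\mathbb R^N$.*

Thus $0\le e(v)\le\|v\|^2$ on $V$, and Cauchy–Schwarz holds for $\langle\cdot,\cdot\rangle_e$ on $V$.

**Centering.** For a noiseless query, $A$ has columns $\tilde p_j-q$ for $j\in S$, and we put $b_j=p_j-q$. For a noisy query, $A=[\tilde p_j]_{j\in S}H$, where the $m-1$ columns of $H$ form an orthonormal basis of $\mathbf 1^\perp$. We then put $b_j=p_j-\bar p$, where $\bar p$ is the latent mean of $S$. In both cases the noise in $A$ is standard Gaussian.

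By (c), the matrix $(\langle b_i,b_j\rangle_e)_{i,j\in S}$ is positive semidefinite with norm at most $5\lambda$. Its rank is at most $k$. Hence, for all $w\in\mathbb R^S$ and $x\in V$,
$$e\Big(\sum_jw_jb_j\Big)\le5\lambda\|w\|^2,\qquad \sum_je(b_j)\le5k\lambda,\qquad \sum_j\langle b_j,x\rangle_e^2\le5\lambda\,e(x). \tag{2}$$
The definitions also give
$$\eta\le1+C\varphi2^{-\ell/2},\qquad \lambda/r\le C\varphi\ell2^{-\ell/4},\qquad k\eta^2\le4d. \tag{3}$$
In particular, $\|I-Q\|\le\eta$ and $\|I-Q\|_F^2\le5d$.

The second lemma is deterministic. It says that overestimates matter only on the true neighbors, while underestimates are averaged over all of $R$. Let $T\subseteq S$ be a $K$-set attaining $\operatorname{opt}(S)$.

**Lemma 2.3.** *Let $R\subseteq S'\subseteq S$, where $R$ consists of the $r\ge K$ indices with the smallest scores $f_j$. Let $D=T\setminus S'$. Suppose that $0\le\rho\le1/2$, that $\alpha,\beta_j\ge0$, and that*
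$$\sum_{j\in D}f_j\le(1+\rho)\sum_{j\in D}a_j+K\alpha,\qquad (1-\rho)a_j\le f_j+\beta_j\quad(j\in R).$$
*Then $\operatorname{opt}(S')\le(1+4\rho)\operatorname{opt}(S)+2\alpha+\frac2r\sum_{j\in R}\beta_j$.*

**Screening.** With a noisy query, the true neighbors may be displaced from $\bar p$ toward $q$ along a direction that $Q$ misses. Screening keeps such groups on the list.

For $D\subseteq S$ with $|D|\le K$, let $v_D=|D|^{-1/2}\sum_{j\in D}b_j$, with $v_\emptyset=0$. Let $\tilde v_D$ be the same expression computed from a noisy copy. The noise in $\tilde v_D-\tilde v_{D'}$ is $N(0,\varsigma^2_{D,D'}I)$, with known $\varsigma^2_{D,D'}\le4$. From copy 3, compute
$$\hat e(D,D')=e(\tilde v_D-\tilde v_{D'})-\varsigma^2_{D,D'}\operatorname{tr}(I-Q).$$
Put $\theta=C_1K(\eta\ell+\varphi\sqrt\ell)$ for a large absolute constant $C_1$. Give each $D$ a priority as follows.

- If $2^\ell\ge k^8$, the priority is $\hat e(D,\emptyset)$.
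- If $2^\ell<k^8$, take a maximal family $\mathcal N$ of sets whose pairwise values of $\hat e$ exceed $3\theta$. Choose $\pi(D)\in\mathcal N$ with $\hat e(D,\pi(D))\le3\theta$. The priority is $\langle\tilde v_{\pi(D)},\ \tilde q-\frac1m\sum_{j\in S}\tilde p_j\rangle_e$, computed from copy 4.

Greedily choose $J=r/K$ nonempty sets, each of highest priority among those disjoint from the earlier choices. Their union is $F$.

**Lemma 2.4.** *In a spectral round with a noisy query, including the last round, let $\kappa=e(q-\bar p)$. Typically, every $D\subseteq T\setminus F$ satisfies*
$$\sum_{j\in D}e(p_j-q)\ge(1-\delta)|D|\kappa-CK\mathcal E .$$

*Proof of Lemma 2.1.* Condition on copy 1, and let $x_j=p_j-q$. After subtracting the common constant $(1+\chi)\operatorname{tr}Q$, the scores are
$$f_j=a_j-e(x_j)+2\sqrt{1+\chi}\,\|Qx_j\|\,g_j+\psi_j. \tag{4}$$
Each $g_j$ is standard normal, and each $\psi_j$ has the law of $(1+\chi)(z^TQz-\operatorname{tr}Q)$.

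*Raw distances.* Here $Q=I$, so $|f_j-a_j|\le\delta a_j+\nu_j$ with $\nu_j=2g_j^2/\delta+|\psi_j|$. By (G2) and (G3), typically $\nu^*\le C\mathcal E$. Apply Lemma 2.3 with $\rho=\delta$, $\alpha=\nu^*$ and $\beta_j=\nu_j$. The mean of $\nu_j$ over $R$ is at most $\nu^*$, because $r\ge K$.

*Spectral round, noiseless query.* By Lemma 2.2(b), $\|Qx_j\|\le\sqrt{a_j}+\sqrt{\eta e(x_j)}$. With $\nu_j=(\delta^{-1}+\eta)g_j^2+|\psi_j|$, this gives
$$(1-\delta)a_j-2e(x_j)-\nu_j\le f_j\le(1+\delta)a_j+\nu_j .$$
Since $\|Q\|_F\le\eta\sqrt k$, typically $\nu^*\le C(\ell/\delta+\eta\ell+\eta\sqrt{k\ell})$, which is at most $C\mathcal E$ by (3). Apply Lemma 2.3 with $\rho=\delta$, $\alpha=\nu^*$ and $\beta_j=2e(x_j)+\nu_j$. By (2) and (3), the mean of $\beta_j$ over $R$ is at most $10k\lambda/r+\nu^*\le C\mathcal E$.

*Spectral round, noisy query.* Now use $\|Qx_j\|^2\le\eta\,x_j^TQx_j\le\eta a_j$. The sum of the last two terms of (4) has absolute value at most $\delta a_j+\nu_j$, where $\nu_j=2\eta g_j^2/\delta+|\psi_j|$. Typically $\nu^*\le C(\eta\ell/\delta+\eta\sqrt{k\ell})\le C\mathcal E$.

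Shift the scores to $f_j'=f_j+(1-\delta)\kappa$, which leaves $R$ unchanged. For $D=T\setminus S'$, Lemma 2.4 gives
$$\sum_{j\in D}f_j'\le(1+\delta)\sum_{j\in D}a_j+CK\mathcal E .$$

For the other hypothesis of Lemma 2.3, write $x=q-\bar p$, so that $x_j=b_j-x$. Then
$$e(x_j)\le(1+\delta)\kappa+\gamma_j,\qquad \gamma_j=e(b_j)+\frac{\langle b_j,x\rangle_e^2}{\delta\kappa},$$
where the fraction is read as $0$ if $\kappa=0$. Since $(1-2\delta)(1+\delta)\le1-\delta$,
$$(1-2\delta)a_j\le x_j^TQx_j+(1-\delta)\kappa+\gamma_j\le f_j'+\delta a_j+\nu_j+\gamma_j .$$
By (2) and (3), $r^{-1}\sum_j\gamma_j\le5(k+\delta^{-1})\lambda/r\le C\mathcal E$. Apply Lemma 2.3 with $\rho=3\delta$ and $\beta_j=\nu_j+\gamma_j$. ∎

*Proof of the upper bounds in Theorems 1.1 and 1.2.* Use Lemma 2.1 in round $t$ with $\delta_t=\varepsilon\omega_t/24$. The levels are distinct positive integers, so the total failure probability is below $1/10$. The product of the factors $1+12\delta_t$ is at most $e^{\varepsilon/2}\le1+\varepsilon$. After undoing the rescaling, the additive error is at most $C\sigma^2\sum_t\mathcal E_t/\omega_t$.

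For $t<\tau$ we have $\ell_{t+1}\le7\ell_t/8$. The unnormalized weights therefore have bounded sum, and
$$\omega_\tau\ge c,\qquad \omega_t^{-1}\le C\min\{(\ell_0/\ell_t)^{1/8},\ \ell_t\}\quad(t<\tau).$$
Moreover, $\ell_t>\ell_*$ implies
$$k\varphi2^{-\ell_t/32}\le\sqrt d\min\{1,k/\sqrt K\}\le C\sqrt{d\Lambda}.$$
Summing geometric series and using $\ell_0\le CL$, we obtain
$$\begin{aligned}
\sum_{t<\tau}\frac{\mathcal E_t}{\omega_t}
&\le C\sum_{t<\tau}\left[\Big(\frac{\ell_0}{\ell_t}\Big)^{1/4}\Big(\frac{\ell_t+\chi\varphi\sqrt{\ell_t}}{\varepsilon}+\sqrt{k\ell_t}\Big)+\sqrt{d\Lambda}\,\ell_t^2\,2^{-\ell_t/32}\right]\\
&\le C\left(\frac L\varepsilon+\frac\chi\varepsilon\sqrt{\frac{dL}{K}}+\sqrt{kL}+\sqrt{d\Lambda}\right).
\end{aligned}$$

The last round obeys the same bound. If $K>k^2$, it is spectral, with $\ell_\tau\le8$ and $k\varphi\le C\sqrt{d\Lambda}$. If $K\le k^2$, it uses raw distances, with $\ell_\tau\le\min\{\ell_0,\ell_*\}\le C\Lambda$.

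This proves the upper bound in Theorem 1.2, and in Theorem 1.1 when $\varepsilon^2K>1$. When $\varepsilon^2K\le1$, apply the raw-distance case of Lemma 2.1 to $S=[n]$, with $r=K$ and $\delta=\varepsilon/12$. The error is at most $C\sigma^2(L/\varepsilon+\sqrt{dL})$, as required. ∎

### 2.3 Discussion

**Comparison to prior work.** For arbitrary data, the best earlier guarantee we know is the noise level $(d\log n)^{-1/4}$ of [1]. Theorem 1.1 improves on it polynomially once $K$ is polynomially larger than $k^2$. At $K=kd$ it reaches the noise level of [2], with no singular value condition and without requiring $n\ge d$. The lower bounds of [2] use two points in a known space, so they do not measure the cost of learning $V$.

**Finding neighbors versus estimating distances.** Under its assumption, [2] obtains more than neighbors: it estimates every distance. For arbitrary data this is impossible at our noise levels, even with a noiseless query (Remark 3.5). Our guarantee does control recall. If $K$ points have $a_j\le1$ and all others have $a_j\ge1+\gamma$, then at most a fraction $(\varepsilon+\Delta)/\gamma$ of the returned points are wrong.

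**Sources of the techniques.** Vempala and Wang [6] showed that an SVD projection preserves latent points on average without a gap. The scale $\sqrt{Nd}$ for squared singular values appears in Cai and Zhang [7]. The coefficients in (1) play the role of the correction for shrinking principal component scores in Lee, Zou and Wright [8].

Iterated PCA with a threshold is used in [1], where each round removes the points it captures well. Our elimination schedule is closer to median elimination [9], and our loss is a form of aggregate regret [10]. Elimination has also been combined with spectral estimation in low-rank bandits [11], where fresh samples are available. Our lower bounds combine the second moment method for spiked matrices (see [12]) with Talagrand's transportation inequality [13].

**Running time.** With a noiseless query, Algorithm 1 computes $O(\log\log n)$ SVDs of rapidly shrinking matrices. With a noisy query, screening takes time $n^{O(K)}\operatorname{poly}(d)$, so Theorem 1.1 is in general an information-theoretic statement.

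If screening is omitted, one can use $e(v_D)\le5\lambda$ in (6) below. This adds $C\sigma^2L\sqrt{nd}/(\varepsilon K)$ to the error, which gives an optimal polynomial-time algorithm when $K\ge\sqrt{nd}$. We do not claim one for all $K$. The instance in Section 3.4 resembles sparse PCA, which has conditional computational barriers [14].

## 3 Lower Bounds

By scaling, let $\sigma=1$. We prove each term of the rate separately. Sections 3.1–3.3 use a noiseless query, so they apply to both theorems. Sections 3.1 and 3.2 apply even when $V$ is known.

Fix an integer $M$ with $2\le M\le n/K$. Unless stated otherwise, $M=\lfloor n/K\rfloor$, so that $\ln M\ge L/2$. Divide the first $KM$ indices into $K$ blocks of size $M$. Independently in each block $i$, *plant* a uniformly random index $t_i$. Let $P_t$ be the law of the input given $t=(t_1,\dots,t_K)$, averaged over any other randomness in the instance.

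**Lemma 3.1.** *Suppose that for every $i$ and $t$ there is a law $P^{(i)}$, depending only on $(t_l)_{l\ne i}$, with $\mathrm{KL}(P_t\|P^{(i)})\le\frac16\ln M$. Then any $K$-set computed from the input contains at most $3K/4$ planted indices in expectation. If, moreover, the planted points have $a_j=a$ and all others have $a_j=a'>a$, then*
$$\Delta^*\ge(a'-a)/10-\varepsilon a .$$

We always take $P^{(i)}$ to be the law in which nothing is planted in block $i$. The next lemma bounds the effect of changing one point when all the other points carry information about $V$.

**Lemma 3.2.** *Let $B$ be a bounded random matrix with exchangeable columns $b_1,\dots,b_{2N}$, and let $B'$ be an independent copy. Let $y_j=b_j+z_j$, with independent standard Gaussian noise. For $i\le N$, the KL divergence between the laws of $(y_1,\dots,y_{i-1},y_i)$ and $(y_1,\dots,y_{i-1},z_i)$, in either direction, is at most*
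$$\Psi=\frac1N\ln\mathbb E\exp\big(2\langle B,B'\rangle\big).$$

### 3.1 Dependence on the accuracy $\varepsilon$

Let $q=0$, $\mu^2=\frac13\ln M$ and $\rho=\mu/(10\varepsilon)$. Put the planted points at $\rho\mathbf e_1$ and all others at $(\rho+\mu)\mathbf e_1$. The divergence in Lemma 3.1 is $\mu^2/2$. Hence
$$\Delta^*\ge\rho\mu/5-\varepsilon\rho^2=\mu^2/(100\varepsilon)\ge cL/\varepsilon .$$

### 3.2 Dependence on the subspace dimension $k$

Put $N=KM$ and $k'=k-1$. Suppose that $B$ is as in Lemma 3.2, has rank at most $k'$, and has all columns of squared norm $a'$. Let $q=0$ and put the planted points at $0$. Set $p_j=b_j$ for the other indices $j\le N$, and $p_j=\sqrt{a'}\,\mathbf e_1$ for $j>N$. This instance spans at most $k$ dimensions. By exchangeability and the two lemmas,
$$\Psi\le\tfrac16\ln M\quad\Longrightarrow\quad\Delta^*\ge a'/10. \tag{5}$$

Let $G$ be a $k'\times2N$ matrix of independent uniform entries $\pm1/\sqrt{k'}$. Take $B=\sqrt{a'}\,G$, padded with zero rows. From $\cosh x\le e^{x^2/2}$ we get $\Psi\le4a'^2/k'$. Choosing $a'^2=k'\ln M/24$ gives $\Delta^*\ge c\sqrt{kL}$.

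### 3.3 Dependence on the ambient dimension $d$

If $k>d/2$, then $d\Lambda\le2kL$ and Section 3.2 suffices. Otherwise, we hide the previous construction in a random subspace.

**Lemma 3.3.** *Suppose $k\le d/2$ and $a'^2\le c\,dk^2/(k+N)$. There is a random $d\times2N$ matrix $B$ of rank at most $k-1$, with exchangeable columns of squared norm $a'$, for which $\Psi\le32a'^2/d$.*

Together with (5), this gives, for every admissible $M$,
$$(\Delta^*)^2\ge c\,d\,\min\Big\{\ln M,\ \frac{k^2}{k+KM}\Big\}.$$
If $K\ge k^2/4$, take $M=2$. The minimum is then at least $ck^2/K\ge c\Lambda$.

If $K<k^2/4$, take $M=\lfloor\min\{n/K,\ k/\sqrt K\}\rfloor\ge2$. Then $M\le k$ and $KM^2\le k^2$, so $k^2/(k+KM)\ge M/2\ge\ln M\ge c\Lambda$. In both cases $\Delta^*\ge c\sqrt{d\Lambda}$.

### 3.4 Dependence on the noise in the query

Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$ and let $h=\lceil1/(10\varepsilon)\rceil$. Put the planted points at $\rho u$, all others at $0$, and the query at $h\rho u$. Since $\varepsilon(h-1)\le1/10$,
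$$(a'-a)/10-\varepsilon a=\rho^2\big[(2h-1)/10-\varepsilon(h-1)^2\big]\ge h\rho^2/10 .$$

The noisy query can be simulated by adding $h^2$ independent noisy copies of $\rho u$ and dividing by $h$. By data processing, the divergence in Lemma 3.1 is therefore bounded by Lemma 3.2, with $i=N=K+h^2$ and every $b_j=\rho u$. Here
$$\Psi=N^{-1}\ln\mathbb E\exp\big(4N\rho^2\langle u,u'\rangle\big)\le8N\rho^4/d .$$
Taking $\rho^4=d\ln M/(48N)$ gives
$$\Delta^*\ge c\sqrt{\frac{dL\,h^2}{K+h^2}}\ge c'\sqrt{\frac{dL}{1+\varepsilon^2K}} .$$
This completes the proofs of Theorems 1.1 and 1.2. ∎

**Remark 3.5.** Let $q=0$ be noiseless. Put one uniformly random point at $\rho u$ and all others at $0$, with $\rho^4=d\ln n/48$. The same calculation with $N=1$, followed by Lemma 3.1 with a single block, shows that no algorithm identifies this point with probability above $3/4$. Thus estimating all the $a_j$ within a factor of two requires additive error $\Omega(\sigma^2\sqrt{d\ln n})$, even for data on a line.

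## A Supplementary Material

### A.1 Postponed Proofs

#### A.1.1 Proof of Lemma 2.2

*Case $N\ge d$.* Here $Q$ is an orthogonal projection, so (a) and (b) are immediate. Let $\Pi$ project onto the row space of $B$. By (G1) and the choice of $C_0$, typically
$$\|ZZ^T-NI\|+2\|Z\Pi\|^2\le\lambda .$$
For a unit vector $v$, we have $2|\langle B^Tv,Z^Tv\rangle|\le\frac12\|B^Tv\|^2+2\|Z\Pi\|^2$. Therefore
$$\|A^Tv\|^2\ge\tfrac12\|B^Tv\|^2+N-\lambda .$$
Unit vectors $v\in V^\perp$ satisfy $\|A^Tv\|^2\le N+\lambda$. By the min-max principle, so do unit vectors in $\ker Q$. For the latter, it follows that $\|B^Tv\|^2\le4\lambda$. Thus $\|(I-Q)B\|^2\le4\lambda$, which gives (c).

*Case $N<d$.* Let $Z_V$ and $Z_\perp$ be the projections of $Z$ onto $V$ and $V^\perp$. Put $X=B+Z_V$ and $W=Z_\perp^TZ_\perp-(d-k)I$. By (G1), typically $\|W\|\le\lambda$ and $2\|Z_V\|^2\le\lambda$.

The $\mu_i$ are the eigenvalues of $A^TA-(d-k)I=X^TX+W$. Since $X$ has rank at most $k$, at most $k$ of them exceed $\lambda$. Each coefficient in (1) is at most $1+d/\lambda\le\eta$. This proves (a).

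Let $E\subseteq\mathbb R^N$ be the span of the eigenvectors with $\mu_i>\lambda$. For $v\in V$ we have $v^TX=v^TA$, so
$$\|v-Xy\|^2+y^T(W+2\lambda I)y=\|v\|^2-2v^TAy+y^T(X^TX+W+2\lambda I)y .$$
Minimizing the right side over $E$ in the eigenbasis shows that
$$e(v)=\min_{y\in E}\big\{\|v-Xy\|^2+y^T(W+2\lambda I)y\big\},$$
and that the minimizer satisfies $Ay=Qv$. For this $y$, we have $e(v)\ge\|v-Xy\|^2+\lambda\|y\|^2$. Hence
$$\|(I-Q)v\|^2=\|v-Xy\|^2+\|Z_\perp y\|^2\le\|v-Xy\|^2+(d+\lambda)\|y\|^2\le\eta\,e(v).$$
This proves (b).

For (c), write $w=y+y'$ with $y\in E$ and $y'\perp E$. Then $\|Xy'\|^2\le2\lambda\|y'\|^2$ and $Bw-Xy=Xy'-Z_Vw$. Using this $y$ in the minimum gives
$$e(Bw)\le4\lambda\|y'\|^2+\lambda\|w\|^2+3\lambda\|y\|^2\le5\lambda\|w\|^2 .\qquad∎$$

#### A.1.2 Proof of Lemma 2.3

Let $h=|D|$. The claim is trivial if $h=0$. Otherwise $R\setminus T$ has at least $r-K+h\ge h$ elements. Let $D'$ consist of the $h$ of them with the smallest $\beta_j$. Then
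$$\sum_{j\in D'}\beta_j\le\frac h{r-K+h}\sum_{j\in R}\beta_j\le\frac Kr\sum_{j\in R}\beta_j .$$
Every score in $D'$ is at most every score in $D$. Therefore
$$(1-\rho)\sum_{j\in D'}a_j\le(1+\rho)\sum_{j\in D}a_j+K\alpha+\frac Kr\sum_{j\in R}\beta_j .$$
The $K$-set $(T\setminus D)\cup D'$ lies in $S'$, and $(1+\rho)/(1-\rho)\le1+4\rho$. The claim follows. ∎

#### A.1.3 Proof of Lemma 2.4

Let $x=q-\bar p$ and $h=|D|\ge1$. We start from the identity
$$\sum_{j\in D}e(p_j-q)=h\kappa-2\sqrt h\,\langle v_D,x\rangle_e+\sum_{j\in D}e(b_j).$$
By Cauchy–Schwarz, it implies
$$\sum_{j\in D}e(p_j-q)\ge(1-\delta)h\kappa-e(v_D)/\delta. \tag{6}$$
By (3), $\theta/\delta\le CK\mathcal E$. So (6) suffices whenever $e(v_D)\le C\theta$. This covers the last round, where $\ell\le8$ and $e(v_D)\le5\lambda\le C\sqrt{Kd}\le C\theta$.

Now consider an earlier round. There are at most $(em/K)^K\le e^{2K\ell}$ sets of size at most $K$. Apply (G2) with tail parameter $CK\ell$ to every pair $D,D'$, and write $v=v_D-v_{D'}$. By Lemma 2.2(b), typically all pairs satisfy
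$$|\hat e(D,D')-e(v)|\le C\big(\sqrt{\eta K\ell\,e(v)}+\sqrt{dK\ell}+\eta K\ell\big)\le\tfrac12e(v)+\theta. \tag{7}$$

Let $D_1,\dots,D_J$ be the sets chosen by screening. Their normalized indicator vectors are orthonormal. The trace and norm bounds in (2) therefore give
$$\sum_{i\le J}e(v_{D_i})\le5k\lambda,\qquad e\Big(\frac1J\sum_{i\le J}v_{D_i}\Big)\le\frac{5\lambda}J\le C\theta, \tag{8}$$
where the last step uses (3). A nonempty set disjoint from $F$ has priority at most the average priority of the $D_i$.

*Case $2^\ell\ge k^8$.* By (7) and (8), such a set satisfies $e(v_D)\le15k\lambda/J+4\theta$. By (3), $k\lambda/J\le CK\varphi\ell2^{-\ell/8}\le C\theta$. So (6) applies.

*Case $2^\ell<k^8$.* Here $\ell\le8k$ and $\sqrt k\le k2^{-\ell/16}$. By (7), the vectors $v_D$ with $D\in\mathcal N$ are $\sqrt\theta$-separated in the seminorm $\sqrt{e(\cdot)}$, and every $D$ satisfies $e(v_D-v_{\pi(D)})\le8\theta$. These vectors lie in a ball of radius $\sqrt{5\lambda}$ in dimension at most $k$. A volume comparison gives $|\mathcal N|\le(1+2\sqrt{5\lambda/\theta})^k$. Since $\lambda/\theta\le C2^\ell$, and also $|\mathcal N|\le e^{2K\ell}$,
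$$\ln|\mathcal N|\le C\ell\min\{k,K\}.$$

In copy 4, write $\tilde q-\frac1m\sum_j\tilde p_j=x+\zeta$. Then $\zeta\sim N(0,(1+1/m)I)$ is independent of all the $\tilde v_D$, because their coefficient vectors are orthogonal to $\mathbf 1$. Put $y=(I-Q)(x+\zeta)$.

By (G2) and (3), typically $\|(I-Q)\zeta\|^2\le C(d+\eta^2\ell)\le Cd$. Typically, too, the projection of $\zeta$ onto $(I-Q)V$ has squared norm at most $Ck$. With Lemma 2.2(b), these bounds give
$$\|y\|\le\sqrt{\eta\kappa}+C\sqrt d,\qquad |\langle v,y\rangle|\le\Phi\sqrt{e(v)}\quad(v\in V),$$
where $\Phi=\sqrt\kappa+C\sqrt{\eta k}$.

Condition on $\zeta$ and take a union bound over $\mathcal N$. Typically, every $D'\in\mathcal N$ satisfies
$$|\langle\tilde v_{D'}-v_{D'},y\rangle|\le C\|y\|\sqrt{\ell\min\{k,K\}}\le C\big(\sqrt{\kappa\theta}+\sqrt{dk\ell}\big).$$
So the priority of every $D$ is within $C\Xi$ of $\langle v_D,y\rangle$, where $\Xi=\Phi\sqrt\theta+\sqrt{dk\ell}$. By (8), the average of $\langle v_{D_i},y\rangle$ is at most $C\Phi\sqrt\theta$. Thus $\langle v_D,y\rangle\le C\Xi$ for every $D$ disjoint from $F$, and
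$$2\sqrt h\,\langle v_D,y\rangle\le\delta h\kappa+C\theta/\delta+CK\big(\sqrt{\eta k\theta/K}+\varphi\sqrt{k\ell}\big)\le\delta h\kappa+CK\mathcal E .$$
The last step uses $\sqrt{\eta k\theta/K}\le C(\eta\sqrt{k\ell}+\varphi\sqrt k)$ and $\sqrt k\le k2^{-\ell/16}$.

It remains to remove $\zeta$. By Lemma 2.2(b), $2|\langle b_j,\zeta\rangle_e|\le e(b_j)+2\eta g_j^2$ for standard normal variables $g_j$. By (G3), typically $\sum_{j\in T}g_j^2\le CK\ell$. Hence, for $D\subseteq T\setminus F$,
$$2\sqrt h\,\langle v_D,x\rangle_e=2\sqrt h\,\langle v_D,y\rangle-2\sum_{j\in D}\langle b_j,\zeta\rangle_e\le\delta h\kappa+\sum_{j\in D}e(b_j)+CK\mathcal E .$$
Substituting this into the opening identity proves the lemma. ∎

#### A.1.4 Proof of Lemma 3.1

Let $Y$ be the input. The planted indices are independent, so
$$I(t_i;Y)\le I\big(t_i;Y\mid(t_l)_{l\ne i}\big)\le\tfrac16\ln M .$$
Let $\alpha_i=\Pr[t_i\in\hat S]$, and let $\beta_i$ be the expected fraction of block $i$ that lies in $\hat S$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing gives $\mathrm{kl}(\alpha_i\|\beta_i)\le I(t_i;Y)$. By convexity, the averages over blocks satisfy $\mathrm{kl}(\bar\alpha\|\bar\beta)\le\frac16\ln M$.

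Now $\bar\beta\le1/M$, and $\mathrm{kl}(3/4\,\|\,1/M)>\frac16\ln M$ for every $M\ge2$. Indeed, the left side exceeds $0.13$ for $M=2$, and it is at least $\frac34\ln M-0.57$ for $M\ge3$. Hence $\bar\alpha\le3/4$.

By Markov's inequality, with probability at least $1/6$ the output contains at least $K/10$ unplanted points. Its mean squared distance is then at least $a+(a'-a)/10$, whereas $\operatorname{opt}([n])=a$. Since $1/6>1/10$, the bound on $\Delta^*$ follows. ∎

#### A.1.5 Proof of Lemma 3.2

Write $z_j=z_j'+z_j''$, with independent summands of law $\gamma=N(0,I/2)$, and put $y_j'=b_j+z_j'$. Let $\mu_i$ be the conditional law of $y_i'$ given $y_1',\dots,y_{i-1}'$, and let $\iota_i=\mathbb E\,\mathrm{KL}(\mu_i\|\gamma)$.

By the chain rule, $\sum_{i\le2N}\iota_i$ is the divergence of the law of $(y_j')_{j\le2N}$ from $\gamma^{\otimes2N}$. By Jensen's inequality, this is at most the logarithm of the second moment of the likelihood ratio. That second moment equals $\mathbb E\exp(2\langle B,B'\rangle)$, so $\sum_i\iota_i\le N\Psi$.

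By convexity, removing $y_1'$ from the conditioning in $\iota_{i+1}$ cannot increase it. By exchangeability, the result is $\iota_i$. The sequence is thus nondecreasing, and $\iota_i\le\Psi$ for $i\le N$.

Adding $z_i''$ gives $\mathrm{KL}(\mu_i*\gamma\,\|\,\gamma*\gamma)\le\mathrm{KL}(\mu_i\|\gamma)$. In the other direction,
$$\mathrm{KL}(\gamma*\gamma\,\|\,\mu_i*\gamma)\le W_2^2(\gamma,\mu_i)\le\mathrm{KL}(\mu_i\|\gamma),$$
where $W_2$ is the quadratic Wasserstein distance. The first inequality follows from joint convexity along a coupling, because $\mathrm{KL}(N(u,I/2)\|N(v,I/2))=\|u-v\|^2$. The second is Talagrand's inequality [13], which states that $W_2^2(\mu,N(0,s^2I))\le2s^2\,\mathrm{KL}(\mu\|N(0,s^2I))$.

Average over $y_1',\dots,y_{i-1}'$, whose law is the same in both experiments. Adding $z_j''$ to these earlier coordinates cannot increase either divergence. ∎

#### A.1.6 Proof of Lemma 3.3

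Let $U$ be a uniformly random $d\times k'$ matrix with orthonormal columns. We first show that, for every fixed $H$,
$$\mathbb E\exp\langle U,H\rangle\le\exp(\|H\|_F^2/d). \tag{9}$$
Take the QR decomposition $Z=UR$ of a standard Gaussian matrix. Then $R$ is independent of $U$, and $\mathbb ER$ is diagonal. Its $i$-th entry is the mean of a chi variable with $d-i+1$ degrees of freedom, which is at least $\sqrt{d-i}\ge\sqrt{d/2}$. Since $U=\mathbb E[Z(\mathbb ER)^{-1}\mid U]$, Jensen's inequality gives (9).

Let $G$ be as in Section 3.2, independent of $U$, and conditioned on the event $\|G\|^2\le C(1+N/k')$. This event has probability at least $1/2$ for large enough $C$ [4, Proposition 2.4], and it is invariant under column permutations. Then $B=\sqrt{a'}\,UG$ has the required rank, column norms and exchangeability.

We have $\langle B,B'\rangle=a'\langle U,U'G'G^T\rangle$. So (9) gives
$$\mathbb E\exp(2\langle B,B'\rangle)\le\mathbb E\exp\big(\beta\|G'G^T\|_F^2\big),\qquad\beta=4a'^2/d .$$

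Fix $G'$ and put $s=\beta/k'$. The hypothesis on $a'$ ensures that $2s\|G'\|^2\le1/2$. For a uniform sign vector $\xi$ and a standard Gaussian vector $g$,
$$\mathbb E e^{s\|G'\xi\|^2}=\mathbb E e^{\sqrt{2s}\langle g,G'\xi\rangle}\le\mathbb E e^{s\|G'^Tg\|^2}=\det(I-2sG'G'^T)^{-1/2}\le e^{2s\|G'\|_F^2}=e^{4sN}.$$
Before conditioning, $G$ has $k'$ independent rows distributed as $\xi^T/\sqrt{k'}$. Its unconditioned expectation therefore satisfies $\mathbb E\exp(\beta\|G'G^T\|_F^2)\le e^{4\beta N}$.

The variable $\exp(\beta\|G'G^T\|_F^2)-1$ is nonnegative, so conditioning at most doubles its mean. Consequently,
$$\mathbb E\exp(2\langle B,B'\rangle)\le1+2(e^{4\beta N}-1)\le e^{8\beta N},$$
and $\Psi\le8\beta=32a'^2/d$. ∎
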